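# Exact Independence and Distribution-Freeness at No Asymptotic Cost for Multivariate Location and Shape Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, the sample mean and the sample covariance matrix are independent and the latter has a known law, at every sample size. For elliptical data with unknown location, existing estimators recover these properties only in the limit, or by giving up a fixed share of the sample. We prove that no share has to be given up. For real and complex elliptical distributions in any dimension $m\ge2$, we construct randomized affine equivariant estimators of location and shape that are exactly independent. The finite-sample law of the shape estimator does not depend on the location or on the density generator. This estimator is nevertheless asymptotically equivalent to Tyler's estimator computed with the true location, and the location estimator attains the Cramér–Rao bound. Both efficiencies are the best possible. The associated adaptive detector has an exactly constant false alarm rate.

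## I. Introduction

Adaptive detection in Gaussian noise rests on two finite-sample facts: the sample covariance matrix is Wishart distributed, and it is independent of the sample mean. Together they give detectors with a constant false alarm rate (CFAR). The second fact characterizes the Gaussian law [1]. The first has a counterpart for elliptical data with *known* location, since Tyler's shape estimator then has the same law for every density generator [2]–[4].

When the location is unknown, the available theory is asymptotic. Mériaux et al. [5] showed that the complex versions of Maronna's joint $M$-estimators [6] are asymptotically Gaussian and asymptotically independent, with a view to detection in non-centered backgrounds [7]. Tyler's estimator with an estimated center [2], [8] is known to be distribution-free only in the limit. The laws of its symmetrized version [9] and of the $R$-estimators [10], [11] depend on the generator even in the limit.

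The usual way to obtain exactness is to split the sample. A share $a$ is used for the location, and Tyler's estimator is applied to differences of disjoint pairs of the remaining observations. The two efficiencies are then at most $a$ and $(1-a)/2$. To our knowledge, it was not known whether some such loss is necessary.

In this paper, we show that both efficiencies can be equal to one (Theorem IV.1), and that no distribution-free estimator does better (Theorem III.1). The proof writes down the desired law of the estimators and estimates its density without bias. It then shows that this estimate is nonnegative for almost every sample, so that one can draw from it. The search for exactness through unbiasedness goes back to the theory of similar tests [12] and also underlies Bernoulli factories [13]. We borrow McLeish's product [14], the exponential weighting of [15], and the estimation of the score on a pilot sample [16].

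In the following, $j=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm and $\preceq$ is the Loewner order. The variance of a random vector is the trace of its covariance matrix. The letter $C$ denotes constants depending only on $m$.

## II. Problem setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ and let $m\ge2$. We identify $\mathbb F^m$ with $\mathbb R^p$, where $p=m$ or $p=2m$. Let $z_1,\dots,z_N$ be i.i.d. with an elliptical density proportional to
$$g\big((z-t)^HV^{-1}(z-t)\big),\qquad \det V=1 .$$
The location $t$, the shape $V$ and the generator $g$ are unknown, and $g$ absorbs the scale of the scatter matrix. Equivalently, $z_n=t+r_nV^{1/2}u_n$, where $u_n$ is uniform on the unit sphere and independent of $r_n>0$.

Estimators may be randomized. They are *affine equivariant* if the map $z\mapsto Bz+v$, with $B\in GL_m(\mathbb F)$, transforms their conditional law given the sample by
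$$(\hat t,\hat V)\mapsto\big(B\hat t+v,\ B\hat VB^H/|\det B|^{2/m}\big).$$
A shape estimator is *distribution-free* if the law of $V^{-1/2}\hat VV^{-1/2}$ does not depend on $(t,V,g)$.

Let $\mathcal H$ be the space of traceless Hermitian matrices, identified with a real Euclidean space through an orthonormal basis. Set $f(0)=0$ and
$$f(x)=m\frac{xx^H}{|x|^2}-I\in\mathcal H,\qquad \Sigma_0=\operatorname{Cov}f(u)=\frac{2m}{p+2}I,\qquad \kappa=\frac{p+2}{p}.$$
The fourth moments of $u$ give, for $H\in\mathcal H$,
$$\mathbb E f(e^{H/2}u)=H/\kappa+O(\|H\|^2). \tag{1}$$

Tyler's estimator of vectors $x_n$ is the solution of $\sum_nf(V^{-1/2}x_n)=0$ with unit determinant. It exists and is unique for more than $m$ vectors in general position. We write $\hat V_N^{\rm Ty}$ for Tyler's estimator of the vectors $z_n-t$, which requires the true location. For $V=I$ it satisfies [2]–[4]
$$\sqrt N(\hat V_N^{\rm Ty}-I)=\frac{\kappa}{\sqrt N}\sum_{n=1}^Nf(u_n)+o_P(1). \tag{2}$$

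We use two standard facts on semialgebraic sets [17, Chaps. 5 and 6].

- A point can be selected semialgebraically in each nonempty member of a semialgebraic family of sets.
- Such a family is a Vapnik–Chervonenkis (VC) class.

By the second fact, empirical means converge at rate $n^{-1/2}$ uniformly over a bounded semialgebraic family of functions, and uniformly in the sampling law. This remains true after multiplying the family by a fixed bounded function, with constants that depend on this function only through its bound [18, Sects. 2.6 and 2.14].

## III. Efficiency bound for distribution-free estimators

**Theorem III.1.** Let $\tilde V_N$ be affine equivariant and distribution-free for every $N$. If $\sqrt N(\tilde V_N-I)$ converges in law when $V=I$, then its limit is the convolution of $\mathcal N(0,\kappa^2\Sigma_0)$, the limit in (2), with some probability law.

*Proof.* Take $t=0$ and, at sample size $N$, let $\log r_n$ be uniform on $[-N^2,N^2]$. This choice does not affect the law of $\tilde V_N$. Given the direction $z_n/|z_n|$, the variable $\log|z_n|$ is uniform on that interval shifted by at most $\|\log V\|$. Replacing each $\log|z_n|$ by an independent uniform variable on $[-N^2,N^2]$ therefore changes the law of the sample by at most $\|\log V\|/N$ in total variation. After this replacement, $\tilde V_N$ is a randomized function of the directions alone. By equivariance, it is a regular estimator at $V=I$.

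A direction $w$ has density $(w^HV^{-1}w)^{-p/2}$ with respect to the uniform law. At $V=I$, this smooth family has score $pf(w)/(2m)$ and efficient influence function $\kappa f(w)$. The convolution theorem [19, Thm. 8.8] gives the result. ∎

## IV. Exact distribution of the joint estimators

### A. Main theorem

**Theorem IV.1.** There exist affine equivariant, permutation invariant, randomized estimators $(\hat t_N,\hat V_N)$, $N\ge2m+3$, with the following properties.

(i) For every $N$, the estimators $\hat t_N$ and $\hat V_N$ are independent. This holds under every sampling law with a density, elliptical or not.

(ii) For every $N$, the estimator $\hat V_N$ is distribution-free, and $V^{-1/2}(\hat t_N-t)$ is spherically distributed.

(iii) For every $\varepsilon>0$,
$$\sup_{t,V,g}\ \mathbb P\Big(\sqrt N\,\big\|V^{-1/2}(\hat V_N-\hat V_N^{\rm Ty})V^{-1/2}\big\|>\varepsilon\Big)\longrightarrow0 .$$

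(iv) Under every elliptical law whose Fisher information matrix $\mathcal I$ for $t\in\mathbb R^p$ is finite,
$$\sqrt N(\hat t_N-t)\overset d\longrightarrow\mathcal N(0,\mathcal I^{-1}).$$

Property (iii) is optimal by Theorem III.1. Property (iv) is optimal among regular estimators, even those that know $g$ and $V$. In the complex case, the asymptotic covariance of $\sqrt N\operatorname{vec}(\hat V_N-V)$ is
$$\frac{m+1}{m}\Big(V^T\otimes V-\frac1m\operatorname{vec}(V)\operatorname{vec}(V)^H\Big).$$

### B. Proof of Theorem IV.1

We first find a statistic that behaves like the sum in (2) and whose mean is exactly free of $(t,g)$. We then turn two such statistics into independent variables whose laws depend only on their means. This conversion fails on samples whose empirical covariance is too large. It is therefore controlled by two *switches*, which turn it off on such samples without destroying exactness.

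A *polynomial functional* is a map $P\mapsto\int\chi\,dP^{\otimes r}$, where $\chi$ is a bounded Borel *kernel* of *order* $r$. Sums and products of polynomial functionals are polynomial functionals.

Fix an integer $L\ge6$ and set $\delta=L^{-3}$. Constants depending only on $m$ and $L$ are written $C_L$. In the last step, $L$ will tend slowly to infinity.

#### 1) An unbiased statistic for the shape

A *double block* consists of two disjoint blocks of $b$ observations. If $G$ is a function of one block, $G'$ and $G''$ denote its values on the two blocks.

**Lemma IV.1.** There exist an integer $b$, a bounded semialgebraic map $G:(\mathbb F^m)^b\to\mathcal H$, and a matrix-valued polynomial functional $R$ with a semialgebraic kernel, with the following properties. Both $G$ and this kernel are invariant under $z\mapsto az+v$ for real $a\ne0$, and $X=G'+G''$ satisfies:

(a) If $P$ is elliptical with shape $V$, then $\mathbb E_PX=\sqrt{2b}\,\mathbb Ef(V^{1/2}u)$. Moreover, $R(P)$ is a continuous function of $V$ alone, equal to $\Sigma_0$ at $V=I$.

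(b) If $P$ has a density and is centrally symmetric about $t$, then
$$\|\mathbb E_PXX^T-R(P)\|\le\delta,\qquad \operatorname{Var}_P\Big(X-\frac1{\sqrt{2b}}\sum_{n=1}^{2b}f(z_n-t)\Big)\le\delta^2 .$$

*Proof.* See the Appendix. ∎

#### 2) From exact means to exact laws

Let $G_1$ and $G_2$ be functions of one block, with values in $\mathcal H$ and $\mathbb R^p$ respectively, and bounded by $C_0$. On a double block, set $X_i=G_i'+G_i''$ and
$$Q=\begin{pmatrix}X_1X_1^T&Q_{12}\\Q_{12}^T&X_2X_2^T\end{pmatrix},\qquad Q_{12}=(G_1'-G_1'')(G_2'-G_2'')^T .$$
Let $\Gamma(P)=\mathbb E_PQ$. Its blocks are $\Gamma_1$, $\Gamma_2$ and $\Gamma_{12}=2\operatorname{Cov}_P(G_1,G_2)$.

We are also given a matrix $S=\operatorname{diag}(S_1,S_2)\succeq0$, a number $\eta>0$, and two polynomial functionals $\gamma_1,\gamma_2$, which are the switches. A law $P$ is *admissible* if $0\le\gamma_i(P)\le1+\eta$ for $i=1,2$, and
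$$\gamma_1(P)>\eta\ \Longrightarrow\ \Gamma_1(P)\preceq S_1-2\delta I, \tag{3}$$
$$\gamma_2(P)>\eta\ \Longrightarrow\ \Gamma_2(P)\preceq S_2-2\delta I\ \text{ and }\ \|\Gamma_{12}(P)\|\le\delta. \tag{4}$$

Consider an ordered sample of size $N_1$. For each $i$, evaluate the kernel of $\gamma_i$ on $\lfloor\sqrt{N_1}\rfloor$ groups of observations, all groups being disjoint. Let $a_i$ be $1-\delta$ times the average of these values. Cut the other observations into as many double blocks as possible, say $K$, and set $N'=2bK$. Then $N'/N_1\to1$. For $\xi=(\xi_1,\xi_2)$, define
$$\Pi(\xi)=\prod_{k=1}^K\frac12\left[\Big(1+\frac{2j\xi_1^TG'_{1,k}}{\sqrt K}\Big)\Big(1+\frac{2j\xi_2^TG''_{2,k}}{\sqrt K}\Big)+\Big(1+\frac{2j\xi_1^TG''_{1,k}}{\sqrt K}\Big)\Big(1+\frac{2j\xi_2^TG'_{2,k}}{\sqrt K}\Big)\right].$$

Let $\mathbb T$ be the torus obtained by reducing each coordinate of $\mathcal H\times\mathbb R^p$ modulo $2L$, with representatives in $[-L,L)$. Densities on $\mathbb T$ refer to the uniform law. The frequencies are $\xi=\pi k/L$, with $k$ an integer vector, and $c(\xi)=\prod_l(1-\delta|k_l|)_+$ are the Fourier coefficients of a Fejér density. Define
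$$q(y)=\sum_\xi c(\xi)\,e^{-\xi^TS\xi/2}\,a_1^{\mathbf 1(\xi_1\ne0)}a_2^{\mathbf 1(\xi_2\ne0)}\,\Pi(\xi)\,e^{-j\xi^Ty}. \tag{5}$$
Let $\bar q$ be the average of $q$ over all orderings of the sample. It is real and integrates to one.

**Lemma IV.2.** There is $\eta\in(0,\delta/2]$, depending only on $(m,L,C_0)$, such that the following holds for $N_1$ large enough. The threshold on $N_1$ and the $o(1)$ term depend only on $m$, $L$, and the orders and bounds of the functions involved.

(a) If the empirical law of the sample is admissible, then $\bar q\ge0$.

(b) For every law $P$, we have $\mathbb E_P\bar q(y)=q_1(y_1)q_2(y_2)$, where $q_i$ integrates to one and is determined by $L$, $K$, $S_i$, $\gamma_i(P)$ and $\mathbb E_PX_i$.

(c) Suppose that $\bar q\ge0$ almost surely under $P$, and let $(Y_1,Y_2)$ be drawn from $\bar q$. Fix $i$ such that $1-2\delta\le\gamma_i(P)\le1+\eta$ and $\|S_i-\Gamma_i(P)\|\le7\delta$. Let $\varphi$ be a bounded function such that $X_i-(2b)^{-1/2}\sum_{n\le2b}\varphi(z_n)$ has mean zero and variance at most $\delta^2$. Then the sample mean $\bar\varphi$ satisfies
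$$\mathbb E\operatorname{dist}_{\mathbb T}\big(Y_i,\sqrt{N'}\,\bar\varphi\big)^2\le C/L+o(1).$$

*Proof.* By independence of the blocks,
$$\mathbb E_P\Pi(\xi)=\prod_{i=1}^2\Big(1+\frac{j\xi_i^T\mathbb E_PX_i}{\sqrt K}\Big)^K .$$
The variables $a_1,a_2,\Pi$ are independent and $\mathbb E_Pa_i=(1-\delta)\gamma_i(P)$. Since $\mathbb E_P\bar q=\mathbb E_Pq$, this proves (b).

Let $T=K^{-1/2}\sum_k(X_{1,k},X_{2,k})$ and $\hat\Gamma=K^{-1}\sum_kQ_k$. Expanding the logarithm of each factor to second order gives, for every sample and each of the finitely many frequencies in (5),
$$\Pi(\xi)=\exp\big(j\xi^TT+\tfrac12\xi^T\hat\Gamma\xi\big)+O(K^{-1/2}). \tag{6}$$
Since $a^{\mathbf 1(\xi\ne0)}=a+(1-a)\mathbf 1(\xi=0)$, we can write
$$q=(1-a_1)(1-a_2)+a_1(1-a_2)F_1+(1-a_1)a_2F_2+a_1a_2F_{12}. \tag{7}$$
Here $F_{12}$ is the sum (5) without the factors $a_i$, and $F_1$ and $F_2$ are its parts with $\xi_2=0$ and $\xi_1=0$ respectively. Because $|\Pi(\xi)|\le e^{4C_0^2|\xi|^2}$, all three are bounded by some $C_1(m,L,C_0)\ge1$. Set $\eta=\delta^2/(24C_1)$.

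Suppose that $\hat\Gamma\preceq S$. By (6), $F_{12}$ is then within $o(1)$ of a probability density, namely that of $T$ plus an $\mathcal N(0,S-\hat\Gamma)$ noise plus a Fejér noise, reduced modulo $2L$. Hence $F_{12}\ge-o(1)$. In the same way, $\hat\Gamma_i\preceq S_i$ implies $F_i\ge-o(1)$.

Now fix a sample with admissible empirical law $\hat P$, and order it at random. Any two double blocks, or any two groups, are within $O(1/N_1)$ in total variation of i.i.d. draws from $\hat P$. By Chebyshev's inequality, $\hat\Gamma-\Gamma(\hat P)$ and $a_i-(1-\delta)\gamma_i(\hat P)$ tend to zero in probability, uniformly over samples.

All terms in (7) are bounded. At a cost $o(1)$ in $\bar q$, we may therefore assume that $\|\hat\Gamma-\Gamma(\hat P)\|\le\delta$, and replace $a_i$ by $(1-\delta)\gamma_i(\hat P)\in[0,1-\delta/2]$. By (3) and (4), each of the last three terms of (7) then either has a coefficient at most $\eta$, or is at least $-o(1)$. Thus
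$$\bar q\ge\delta^2/4-3C_1\eta-o(1)=\delta^2/8-o(1),$$
which proves (a).

For (c), put $T^*=\sqrt{N'}\bar\varphi$, so that $\mathbb E|T_i-T^*|^2\le\delta^2+o(1)$. Let $\xi$ be $\pi/L$ times a basis vector of the $i$-th factor. As $T^*$ is a symmetric function of the sample, $\bar q$ may be replaced by $q$ in the following expectation. Then (6) gives
$$\mathbb Ee^{j\xi^T(Y_i-T^*)}=(1-\delta)^2\gamma_i(P)\,e^{-\xi^T(S_i-\Gamma_i(P))\xi/2}\,\mathbb Ee^{j\xi^T(T_i-T^*)}+o(1).$$
The right side is within $C\delta+o(1)$ of one. The inequality $1-\cos(\pi x/L)\ge2x^2/L^2$ for $|x|\le L$, together with $L^2\delta=1/L$, yields (c). ∎

#### 3) The switch for the shape

The value of $\gamma_1$ enters the law of the shape estimator, so it must not depend on the generator at all. This rules out a direct test of the inequality in (3). We use an identity that follows from central symmetry instead.

**Lemma IV.3.** Let $G_1=G$ and $S_1=\Sigma_0+5\delta I$, and let $\eta\in(0,1)$. There is a polynomial functional $\gamma$, with values in $[0,1+\eta]$ and a kernel invariant under translations and positive scalings, such that:

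(a) On elliptical laws, $\gamma$ is a continuous function of $V$ alone, and it is at least $1-\delta$ at $V=I$.

(b) For $N_1$ large enough and Lebesgue-almost every sample, the empirical law satisfies (3) with $\gamma_1=\gamma$.

*Proof.* For an integer $\Delta$, let $d(P,P')$ be the supremum of $|P(A)-P'(A)|$ over all Boolean combinations $A$ of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. These sets form an affine invariant VC class.

The functional $\Gamma_1-R$ has a bounded semialgebraic kernel. Choose $\Delta$ so that the superlevel sets of its entries, in any one argument with the others fixed, belong to the class. Changing the law of one argument at a time shows that $\Gamma_1-R$ is Lipschitz for $d$. Choose $\rho>0$ such that it varies by at most $\delta$ over a distance $4\rho$.

Let $Z,Z'$ be independent samples from $P$, with empirical laws $P_Z,P_{Z'}$. Take their size so large that $\mathbb P(d(P_Z,P)>\rho)\le\eta/4$ for every $P$. Define
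$$E(Z,Z')=\Big\{\inf_{v}d(P_Z,P_{Z'+v})\le2\rho\Big\},\qquad \gamma_0(P)=1-\mathbb P\big(E(Z,Z')\big)+\mathbb P\big(E(Z,-Z')\big).$$
This polynomial functional has three properties.

- If $P$ is centrally symmetric, then $-Z'$ is a translate of a copy of $Z'$. Hence $\gamma_0(P)=1$ exactly.
- For every $P$, we have $\mathbb P(E(Z,Z'))\ge1-\eta/2$. Hence $0\le\gamma_0(P)\le1+\eta$.
- Let $P^v$ be the law of $v-z$. If $\inf_vd(P,P^v)>4\rho$, then $\mathbb P(E(Z,-Z'))\le\eta/2$, and so $\gamma_0(P)\le\eta$.

By the Weierstrass theorem, there is a polynomial $h$ with values in $[0,1]$ on the bounded range of $R$ such that $h(\Sigma_0)\ge1-\delta$, and such that $h\le\eta/2$ at the points of this range farther than $\delta$ from $\Sigma_0$. Set $\gamma=\gamma_0\,h(R)$. Part (a) follows from Lemma IV.1(a).

For (b), let $D$ be the dimension of the space of polynomials of degree at most $\Delta$. For almost every sample, no nonzero polynomial of this space vanishes at $D$ sample points. This says that finitely many determinants are nonzero, so it persists when the points move within small balls. Spread each atom of the empirical law $\hat P$ uniformly over its ball. Each polynomial has constant sign on all but fewer than $D$ balls. The resulting law $\tilde P$ therefore has a density and satisfies $d(\hat P,\tilde P)\le\Delta D/N_1\le\rho$.

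Suppose that $\gamma(\hat P)>\eta$. Then $\|R(\hat P)-\Sigma_0\|\le\delta$, and $d(\hat P,\hat P^v)\le6\rho$ for some $v$. The law $(\tilde P+\tilde P^v)/2$ is centrally symmetric, has a density, and lies within $4\rho$ of $\hat P$. Lemma IV.1(b) and the choice of $\rho$ give $\|\Gamma_1(\hat P)-R(\hat P)\|\le2\delta$. Hence $\Gamma_1(\hat P)\preceq\Sigma_0+3\delta I$, which is (3). ∎

#### 4) Construction of the estimators

Put the sample in random order and let $n_0=\lfloor N/L\rfloor$. Reserve $2n_0$ observations for a shape pilot and $m+1+n_0$ for a location pilot. The other $N_1$ observations form the main sample.

*Shape pilot.* Let $V_0$ be Tyler's estimator of the $n_0$ differences of disjoint pairs. Let $A_1=V_0^{1/2}U$, where $U$ is an independent Haar unitary (or orthogonal) matrix. Define $G_1$ and $\gamma_1$ by applying $G$ and the kernel of $\gamma$ to the points $A_1^{-1}z_n$, and take $S_1=\Sigma_0+5\delta I$.

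*Location pilot.* From $m+1$ observations, form the matrix $A_2$ whose columns are their differences with the first one. Let $t_0$ be the Tukey median of the other $n_0$, that is, the centroid of the set of points of maximal halfspace depth [20].

Fix a sequence $(\psi_l)$ of odd, smooth, compactly supported maps $\mathbb R^p\to\mathbb R^p$ that is uniformly dense among the odd continuous compactly supported maps. Pilot averages are taken over the $n_0$ points $A_2^{-1}(z_n-t_0)$. Let $\hat B_l$ be the pilot average of the Jacobian matrix of $\psi_l$. Among the indices $l\le L$ with $\|\hat B_l^{-1}\|\le L$, choose the first that minimizes the pilot average of $|\hat B_l^{-1}\psi_l|^2$. Set $\hat\psi=\hat B_l^{-1}\psi_l$, or $\hat\psi=0$ if there is no such index. Let $\hat C$ be the pilot average of $\hat\psi\hat\psi^T$, and define
$$\varphi(z)=\hat\psi\big(A_2^{-1}(z-t_0)\big),\qquad G_2=\frac1{\sqrt{2b}}\sum_{n=1}^b\varphi(z_n),\qquad S_2=\hat C+4\delta I .$$
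Both $G_1$ and $G_2$ are bounded by a constant $C_L$. This fixes the number $\eta$ of Lemma IV.2, which is the one used in Lemma IV.3.

*Switch for the location.* To preserve independence, $\gamma_2$ must not involve $A_1$. We therefore test all possible values of $A_1$ at once. For $W\in GL_m(\mathbb F)$, let $Q_{12}^W$ and $\Gamma_{12}^W$ be defined with $G(W\,\cdot)$ in place of $G_1$. Let $\gamma_2(P)$ be the probability that averages over $r$ independent double blocks from $P$ satisfy
$$\big\|\operatorname{ave}X_2X_2^T-\hat C\big\|\le\delta/2,\qquad\sup_W\big\|\operatorname{ave}Q_{12}^W\big\|\le\delta/2 .$$
The family $G(W\,\cdot)$ is semialgebraic. Hence $r$ can be chosen, independently of $P$ and of the pilot, so that with probability at least $1-\eta$ all these averages are within $\delta/4$ of their means. Then (4) holds for every $P$ and every $A_1$. Moreover,
$$\|\Gamma_2(P)-\hat C\|\le\delta/4\ \text{ and }\ \sup_W\|\Gamma^W_{12}(P)\|\le\delta/4\quad\Longrightarrow\quad\gamma_2(P)\ge1-\eta. \tag{8}$$

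*Output.* Let $N$ exceed a threshold depending only on $(m,L)$. By Lemmas IV.2(a) and IV.3(b), the function $\bar q$ of the main sample is almost surely a probability density. Draw $(Y_1,Y_2)$ from it, or uniformly on the exceptional null set, and set
$$\hat V_N=A_1\exp\big(\kappa Y_1/\sqrt{N'}\big)A_1^H,\qquad\hat t_N=t_0+A_2Y_2/\sqrt{N'} .$$

#### 5) Exact properties

Under $z\mapsto Bz+v$, the pair $(t_0,A_2)$ becomes $(Bt_0+v,BA_2)$, and $A_1$ becomes $BA_1/|\det B|^{1/m}$ in conditional law. By the invariance of the kernels, $\bar q$ is unchanged. The estimators are therefore affine equivariant. In particular, $V^{-1/2}(\hat t_N-t)$ is spherical.

By Lemma IV.2(b), the conditional density of $(Y_1,Y_2)$ given both pilots is $q_1q_2$. The factor $q_1$ involves only the shape pilot, and $q_2$ involves only the location pilot. The two pilots are independent, which proves (i).

Let $V=I$. The pair differences are spherical, so the law of $A_1$ is free of $(t,g)$. By Lemmas IV.1(a) and IV.3(a), the quantities $\mathbb E_PX_1$ and $\gamma_1(P)$ are functions of $A_1$ alone, and hence so is $q_1$. Together with equivariance, this proves (ii).

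#### 6) Asymptotic behavior

By equivariance, we take $t=0$ and $V=I$.

*Shape.* Keep $L$ fixed and let $N\to\infty$. All the estimates in this paragraph are uniform in $g$. By (2), $H_0=\log V_0$ is $O_P(N^{-1/2})$, and $\sqrt NH_0$ has asymptotic variance at most $CL$. By Lemmas IV.1 and IV.3, with probability tending to one, Lemma IV.2(c) applies given the pilots, with $i=1$ and the function $f(A_1^{-1}\cdot)$.

Let $T^*=\sqrt{N'}\operatorname{ave}f(A_1^{-1}z_n)$, where averages now run over the main sample. By (1) and the smoothness of $f$,
$$UT^*U^H=\sqrt{N'}\big(\operatorname{ave}f(u_n)-H_0/\kappa\big)+o_P(1).$$
Thus $\mathbb P(|T^*|>L/2)\le C/L+o(1)$. If $|T^*|\le L/2$, then a torus distance between $Y_1$ and $T^*$ smaller than $L/2$ equals $|Y_1-T^*|$. Expanding the definition of $\hat V_N$, we get
$$\sqrt N(\hat V_N-I)=\kappa\sqrt N\operatorname{ave}f(u_n)+\kappa\sqrt{N/N'}\;U(Y_1-T^*)U^H+o_P(1).$$
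The first term differs from the sum in (2) by a centered variable of variance at most $C/L$. Markov's inequality now gives
$$\limsup_{N\to\infty}\ \sup_g\ \mathbb P\big(\sqrt N\|\hat V_N-\hat V_N^{\rm Ty}\|>L^{-1/4}\big)\le CL^{-1/2}. \tag{9}$$

*Choice of $L$.* Choose an increasing sequence $(N_L)$ such that, for $N\ge N_L$:

- the construction with parameter $L$ is valid, and $N'/N_1\ge1-1/L$;
- the supremum in (9) is at most $2CL^{-1/2}$;
- the $o(1)$ term of Lemma IV.2(c) is at most $1/L$;
- the constants $C_L$ below are at most $N^{1/4}$.

Use the parameter $L$ when $N_L\le N<N_{L+1}$. For $N<N_6$, take one observation as $\hat t_N$, and Tyler's estimator of differences of disjoint pairs of the others as $\hat V_N$. Then (i) and (ii) hold for every $N\ge2m+3$, and (iii) follows from (9).

*Location.* Fix a generator with finite Fisher information. The halfspace depth of a point $c$ is $1/2-\mathbb P(0\le r_1u^{(1)}\le|c|)$, where $u^{(1)}$ is a real coordinate of $u_1$. This is at most $1/2-c_g\min(1,|c|)$ for some $c_g>0$. Empirical depths are uniformly within $O_P(n_0^{-1/2})$ of the true ones, so $t_0=O_P(\sqrt{L/N})$.

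Condition on $A_2$, and put $x=A_2^{-1}z$ and $\theta=A_2^{-1}t_0$. The density of $x$ is even. Let $\ell$ be its location score, which is odd, and let $\mathcal J=\mathbb E\ell\ell^T$. By integration by parts, the mean Jacobian matrix of $\psi_l$ is $B_l=\mathbb E\psi_l\ell^T$. When $B_l$ is invertible, it follows that
$$\mathbb E|B_l^{-1}\psi_l-\mathcal J^{-1}\ell|^2=\mathbb E|B_l^{-1}\psi_l|^2-\operatorname{tr}\mathcal J^{-1}.$$
The infimum over $l$ is zero, because the $\psi_l$ approximate $\ell$ in $L^2$. The pilot averages used to select $\hat\psi$ are within $O_P(C_LN^{-1/2})$ of their population values at $\theta=0$. Therefore $\hat\psi\to\mathcal J^{-1}\ell$ in $L^2$, in probability, and the mean Jacobian matrix of $\hat\psi$ is $I+O_P(C_LN^{-1/2})$.

Since $\hat\psi$ is odd and $G(W\,\cdot)$ is even, we have $\sup_W\|\Gamma_{12}^W\|\le C_L|\theta|$ and $\Gamma_2-\hat C=O_P(C_LN^{-1/2})$. By (8), with probability tending to one, Lemma IV.2(c) applies given the pilots, with $i=2$. A Taylor expansion gives
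$$\sqrt{N'}\,\bar\varphi=\sqrt{N'}\operatorname{ave}\hat\psi(x_n)-\sqrt{N'}\,\theta+O_P(C_LN^{-1/2}).$$
This is $O_P(\sqrt L)=o_P(L)$. The reduction modulo $2L$ thus has no effect with probability tending to one, and $Y_2=\sqrt{N'}\bar\varphi+o_P(1)$. Finally, $\hat\psi$ is centered and independent of the main sample, and $N'/N\to1$. Hence
$$\sqrt N\,A_2^{-1}\hat t_N=\sqrt N\operatorname{ave}\mathcal J^{-1}\ell(x_n)+o_P(1).$$
In real coordinates, $A_2\mathcal J^{-1}A_2^T=\mathcal I^{-1}$. This proves (iv). ∎

## V. Application to adaptive detection

Let $\mathbb F=\mathbb C$. For a steering vector $s\ne0$ and an observation $z_0$ under test, the adaptive normalized matched filter with estimated mean [7] is
$$\Lambda_N=\frac{|s^H\hat V_N^{-1}(z_0-\hat t_N)|^2}{(s^H\hat V_N^{-1}s)\,\big((z_0-\hat t_N)^H\hat V_N^{-1}(z_0-\hat t_N)\big)} .$$

**Corollary V.1.** Let $z_0,\dots,z_N$ be independent and elliptical, with the same location and shape and with arbitrary generators $g_0,\dots,g_N$. Then the law of $\Lambda_N$ depends only on $(m,N)$.

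*Proof.* Take $t=0$ and $V=I$, and suppose first that $g_1=\dots=g_N$. By Theorem IV.1, the vector $z_0-\hat t_N$ is spherical and independent of $\hat V_N$. The law of $\hat V_N$ is fixed and unitarily invariant. The law of $\Lambda_N$ therefore depends neither on the generators nor on $s$.

In general, let $P_n$ be the law of $z_n$, and apply the first case to the elliptical law $\sum_{n\ge1} w_nP_n/\sum_{n\ge1} w_n$, with $w_n>0$. After multiplication by $(\sum_n w_n)^N$, the probability of an event defined by $\Lambda_N$ gives an identity between polynomials in $w$. The estimators are permutation invariant, so comparing the coefficients of $w_1\cdots w_N$ gives the claim. ∎

A threshold computed once for white Gaussian noise is thus exact at every false alarm probability. By conditioning, this includes compound-Gaussian clutter with deterministic or arbitrarily dependent textures.

For i.i.d. training data, let $\varrho_N$ be the ratio of the output signal-to-noise ratio of the filter $\hat V_N^{-1}s$ to that of $V^{-1}s$. When $V=I$ and $s$ is the first basis vector, $1-\varrho_N=\sum_{l\ge2}|(\hat V_N)_{l1}|^2+o_P(1/N)$. By (iii), $N(1-\varrho_N)$ converges in law to $(m+1)/m$ times a Gamma$(m-1,1)$ variable. This is the loss of Tyler's estimator with known mean, and half of the loss incurred by pairing.

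## VI. Conclusion

We have shown that, over the whole elliptical class, location and shape can be estimated with exact independence and an exactly distribution-free shape, at no first-order cost in efficiency. An unknown mean therefore does not force a choice between an exact false alarm rate and efficient use of the training data.

The result is an existence theorem in fixed dimension. The estimators are randomized, they involve an average over all orderings of the sample, and no rate is given in (iii) or (iv). Finding a practical construction with the same properties remains open.

## Appendix: Proof of Lemma IV.1

### A. An equivariant random center

We work in $\mathbb R^p$. Let $n$ be large, $n_1=\lceil n^{3/4}\rceil$ and $\lambda=n^{-1/2}$. A first sample $x_1,\dots,x_{n_1}$ produces a finite list of candidate centers. A second sample, of size $n$, assigns weights to them.

The *trace* of a set is the set of indices of the first sample points that it contains. The determinants $\det(x_{i_1}-c,\dots,x_{i_p}-c)$ are affine functions of $c$, so they have at most $n^C$ joint sign patterns. When the sample spans $\mathbb R^p$ affinely, the sign pattern of $c$ determines the family of traces of the closed halfspaces whose boundary passes through $c$. Indeed, the chirotope of a vector configuration determines its covectors [21, Chap. 3].

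Select one candidate $c$ for each sign pattern. For each candidate, select one such halfspace for each trace, and call this list $\mathcal L(c)$. At most $n^C$ halfspaces are listed in total. We make these selections semialgebraically, in the affine coordinates defined by $x_1,\dots,x_{p+1}$. They are then affine equivariant.

Let $\sigma_H=2\cdot\mathbf 1_H-1$, and let $s_H$ be the sum of $\sigma_H$ over the second sample. Define a probability on the candidates by
$$\nu_s(c)\ \propto\ \Big(\sum_{H\in\mathcal L(c)}\cosh(\lambda s_H)\Big)^{-1}.$$
For $\phi=f$ or $\phi=ff^T$, and one further observation $z$, define the kernel
$$k_\phi=\sum_c\nu_s(c)\,\phi(z-c).$$
Set $k_\phi=0$ if $x_1,\dots,x_{p+1}$ are affinely dependent. The weights take finitely many values, which are determined by semialgebraic conditions. Hence $k_\phi$ is semialgebraic. It is also bounded, and invariant under $z\mapsto az+v$.

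Under an elliptical law, equivariance makes $V^{-1/2}(z-c)$ spherical when $c$ is drawn from $\nu_s$. This vector is almost surely nonzero. Therefore
$$\mathbb E_Pk_\phi=\mathbb E\,\phi(V^{1/2}u). \tag{10}$$

### B. Accuracy of the center

From now on, $P$ is any law with a density that is centrally symmetric about $0$. All bounds are uniform in $P$. Let $e(c)$ be the supremum of $|P(H)-1/2|$ over the halfspaces whose boundary passes through $c$.

A uniformly random linear hyperplane separates two vectors with probability equal to their angle divided by $\pi$. For a fixed hyperplane, the probability that it separates $z$ and $z-c$ is at most $e(c)$. The mean angle between $z$ and $z-c$ is thus at most $\pi e(c)$, and
$$\mathbb E|\phi(z-c)-\phi(z)|\le Ce(c). \tag{11}$$

By the $\varepsilon$-net theorem [22], outside an event of probability at most $n^Ce^{-n_1\lambda/C}$, any two halfspaces with the same trace differ by a set of mass at most $\lambda$. This has two consequences.

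- The candidate with the sign pattern of $0$ satisfies $e(c)\le\lambda$.
- Every candidate satisfies $e(c)\le\lambda+\max_{H\in\mathcal L(c)}|P(H)-1/2|$.

By Hoeffding's inequality, outside an event of probability at most $n^Ce^{-(\log n)^2/2}$, every listed $H$ satisfies
$$\big|\lambda s_H-2\sqrt n\,(P(H)-1/2)\big|\le\log n .$$
The candidate with the sign pattern of $0$ then has unnormalized weight at least $n^{-C}$. Every candidate with $e(c)>\tau:=\lambda\log^2n$ has unnormalized weight at most $n^Ce^{-2\log^2n}$. Consequently, for large $n$,
$$\mathbb E\sum_c\nu_s(c)\,e(c)^a\le2\tau^a,\qquad1\le a\le2. \tag{12}$$

### C. Influence function

The influence function of a kernel is the sum, over its arguments, of its centered conditional expectation given that this argument equals $x$. We claim that the mean and the influence function of $k_\phi-\phi(z)$ tend to zero, the latter in $L^2(P)$.

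By (11) and (12), $\mathbb E|k_\phi-\phi(z)|\le C\tau$. Since the kernel is bounded, this settles the mean and the contribution of the argument $z$.

Averaging over $z$ gives
$$\Phi(s)=\sum_c\nu_s(c)\,\beta(c),\qquad\beta(c)=\mathbb E[\phi(z-c)-\phi(z)] .$$
By (11) and (12), $\mathbb E|\Phi|^2\le C\tau^2$. The projections of $\Phi$ on distinct arguments are orthogonal. By the Cauchy–Schwarz inequality, the contribution of the first sample thus has squared norm at most
$$n_1\operatorname{Var}\Phi\le Cn^{-1/4}\log^4n .$$

The second sample contributes $n(\zeta-\mathbb E\zeta)$. Here $\zeta(x)=\mathbb E\,\Phi(s'+\sigma(x))$, and $s'$ is computed from $n-1$ observations. The function $\zeta$ is even, by equivariance, the symmetry of $P$ and the evenness of $\phi$. Hence
$$2\big(\zeta(x)-\mathbb E\Phi(s')\big)=\mathbb E\big[\Phi(s'+\sigma(x))+\Phi(s'+\sigma(-x))-2\Phi(s')\big]. \tag{13}$$
For $\max_H|v_H|\le1$, Taylor's formula gives
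$$\nu_{s'+v}(c)=\nu_{s'}(c)\Big(1-\lambda l_c(v)+\lambda\sum_{c'}\nu_{s'}(c')\,l_{c'}(v)+O(\lambda^2)\Big),$$
where the remainder has an absolute constant and
$$l_c(v)=\frac{\sum_{H\in\mathcal L(c)}v_H\sinh(\lambda s'_H)}{\sum_{H\in\mathcal L(c)}\cosh(\lambda s'_H)} .$$
The coefficients of the linear form $l_c$ have absolute sum at most one. For $H\in\mathcal L(c)$, the function $\sigma_H(x)+\sigma_H(-x)$ vanishes outside a slab of mass at most $2e(c)$. Therefore $l_c(\sigma(x)+\sigma(-x))$ has norm at most $C\sqrt{e(c)}$ in $L^2(P)$.

By (11) and the inequalities of Minkowski and Hölder, the norm of (13) is at most
$$C\,\mathbb E\sum_c\nu_{s'}(c)\big(\lambda\,e(c)^{3/2}+\lambda^2e(c)\big)\le C\lambda\tau^{3/2}.$$
The last step uses (12) and $\nu_{s'}\le e^{2\lambda}\nu_s$. The contribution of the second sample thus has norm at most $Cn\lambda\tau^{3/2}=Cn^{-1/4}\log^3n$. The claim follows.

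### D. Definition of $G$ and $R$

Let $G$ be $\sqrt{b/2}$ times the $U$-statistic of the symmetrized kernel $k_f$ on $b$ observations, and let
$$R(P)=\mathbb E_Pk_{ff^T}+(2b-1)\,(\mathbb E_Pk_f)(\mathbb E_Pk_f)^T .$$
Part (a) of the lemma follows from (10).

For (b), Hoeffding's projection [19, Chap. 12] shows that $X-\mathbb E_PX$ equals $(2b)^{-1/2}$ times the sum of the influence function of $k_f$ over the double block, up to a term of variance at most $C(n)/b$. By part C, this influence function tends to $f-\mathbb E_Pf$ in $L^2(P)$, and $\mathbb E_Pk_\phi-\mathbb E_P\phi$ tends to zero. Both limits are uniform in $P$. Finally,
$$\mathbb E_PXX^T-R(P)=\operatorname{Cov}_PX-\mathbb E_Pk_{ff^T}+(\mathbb E_Pk_f)(\mathbb E_Pk_f)^T .$$
Choosing first $n$ and then $b$ large enough gives both inequalities of (b). ∎
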